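\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\KKL}{\mathrm{KKL}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\title{Sharp Finite-Sample Properties of the\\ Regularized Kernel Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the regularized kernel Kullback-Leibler divergence ($\KKL_\alpha$) between two empirical measures, on $n$ and $m$ points, approaches its population value. Chazal, Korba and Bach bounded the expected error by a quantity with leading term $(\sqrt c+\log n)/(\alpha\mu\sqrt{n\wedge m})$, where $1/\mu$ bounds the density ratio and $c$ is an integral of leverage scores. With $\nu=\max(\alpha,\mu)$, we show that the worst-case error is
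\[
\frac{\log(1/\nu)}{\sqrt n}+\frac1{\sqrt{\nu m}}+\frac cn+\frac{c\log(2+\mu/\alpha)}{\nu m}
\]
up to universal constants, whenever $\nu\le\frac12$ and $8\le c\le n\wedge\nu m$. The upper bound extends to $\mu=0$ and to kernels with $c=\infty$, such as the Gaussian kernel, and is complemented by a concentration inequality valid for all distributions. For each pair of distributions whose density ratio is bounded above and below, we also find the exact order of the error, and a necessary and sufficient condition for the central limit theorem.
\end{abstract}

\section{Introduction}

Many procedures in machine learning compare two distributions $p$ and $q$ that are known only through samples. The kernel Kullback-Leibler divergence ($\KKL$) of Bach \cite{bach} does so through the quantum relative entropy of their kernel covariance operators. It is typically infinite between empirical measures. Chazal, Korba and Bach \cite{ckb} therefore introduced a regularized version $\KKL_\alpha$, in which $q$ is mixed with a fraction $\alpha$ of $p$. They showed that it can be computed from Gram matrices and minimized by gradient descent.

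Their main statistical result \cite[Proposition 4]{ckb} concerns empirical measures $\hat p,\hat q$ on $n$ and $m$ points. If $\alpha\le\frac12$, if $dp/dq\le1/\mu$, and if a constant $c$ recalled below is finite, then, with $N=n\wedge m$,
\begin{equation}\label{eq:old}
\E|\KKL_\alpha(\hat p\|\hat q)-\KKL_\alpha(p\|q)|\le\frac{35(2\sqrt c+\log n)}{\alpha\mu\sqrt N}+\frac1N\Big(1+\frac1\mu+\frac{c(24\log n)^2}{\alpha\mu^2}\Big(1+\frac nN\Big)\Big).
\end{equation}
A variant \cite[Remark 5]{ckb} drops the condition on $dp/dq$, with factors $1/\alpha$ and $1/\alpha^2$ in the two terms. To our knowledge these are the best available bounds. They leave three difficulties. First, they grow like $1/\alpha$, whereas $\alpha$ must be small to approximate the $\KKL$. Second, $c$ is infinite for the Gaussian kernel on $\R^d$, whatever $p$ is. Third, without lower bounds one cannot tell which factors and assumptions are needed.

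We resolve these points. We prove a bound that holds for all $p$ and $q$, and show that under the assumptions of \eqref{eq:old} it has the right order simultaneously in $n,m,\alpha,\mu$ and $c$. We then go beyond the worst case. For every pair with comparable densities, we express the order of the error by one explicit integral, which also decides whether the central limit theorem holds. The proofs rest on convexity and use no matrix concentration inequality.

Section~\ref{sec:def} fixes the setting. Section~\ref{sec:worst} contains the general bounds and their optimality, and Section~\ref{sec:pair} the results for a given pair. Earlier work is discussed in Section~\ref{sec:related}. Complete proofs are in the appendix.

\section{Regularized $\KKL$ and leverage scores}\label{sec:def}

\paragraph{Notations.} Throughout, a kernel is a measurable positive semi-definite kernel $k$ on $\R^d$ with $k(x,x)=1$ and a separable reproducing kernel Hilbert space $\cH$. Its feature map is $\varphi$, and $\Sigma_p=\int\varphi(x)\varphi(x)^*dp(x)$. We write $\preceq$ for the order on self-adjoint operators and $M+\beta$ for $M+\beta I$. The symbols $\lesssim$ and $\asymp$ hide positive constants, whose dependence is specified in each statement. The measures $\hat p,\hat q$ are built on independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_m\sim q$.

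\paragraph{The divergence.} For $\alpha\in(0,1)$, following \cite{bach,ckb},
\[
\KKL(p\|q)=\Tr\Sigma_p(\log\Sigma_p-\log\Sigma_q),\qquad \KKL_\alpha(p\|q)=\KKL(p\|\alpha p+(1-\alpha)q).
\]
Our object is the error $\Delta=\KKL_\alpha(\hat p\|\hat q)-\KKL_\alpha(p\|q)$.

\paragraph{Leverage scores.} For $\beta>0$ let
\[
\ell_\beta(x)=\ps{\varphi(x),(\Sigma_p+\beta)^{-1}\varphi(x)},\qquad \df(\beta)=\int\ell_\beta\,dp,\qquad C(\beta)=\sup_x\ell_\beta(x).
\]
Note that $1/(1+\beta)\le\ell_\beta\le1/\beta$. The constant in \eqref{eq:old} is $c=\int_0^\infty C(\beta)^2d\beta\ge1$. We replace it by two functions of a sample size $t>0$:
\[
\Psi(t)=\int_0^\infty\df(\beta)\frac{C(\beta)}{t+C(\beta)}\,d\beta,\qquad
\Phi_p(t)=\frac1t\int_0^\infty\!\!\int\Big(\frac{t\,\ell_\beta(x)}{t+\ell_\beta(x)}\Big)^2dp(x)\,d\beta .
\]
Up to a factor $4$, $t\Phi_p(t)$ is obtained from $c$ by truncating $\ell_\beta$ at $t$ and replacing the supremum by a mean. Let $(\lambda_i)$ be the eigenvalues of $\Sigma_p$. From $\df(\beta)\le C(\beta)\le1/\beta$ and $\frac{\log z}{z-1}\le z^{-1/2}$ we get
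\begin{equation}\label{eq:psi}
\Psi(t)\le\frac ct\qquad\text{and}\qquad\Psi(t)\le\int_0^\infty\frac{\df(\beta)}{1+t\beta}\,d\beta=\sum_i\lambda_i\frac{\log(t\lambda_i)}{t\lambda_i-1}\le\frac{\Tr\Sigma_p^{1/2}}{\sqrt t}.
\end{equation}

\section{Sharp error bounds and concentration of the regularized $\KKL$}\label{sec:worst}

\paragraph{Upper bound.} In the next statement $\mu=0$ is always allowed, so that no relation between $p$ and $q$ is required. If $dp/dq\le1/\mu$, the hypothesis holds with that $\mu$.

\begin{proposition}\label{prop:upper}
Let $\alpha\in(0,1)$, let $\mu\in[0,1]$ satisfy $\mu\Sigma_p\preceq\Sigma_q$, and set $\nu=\max(\alpha,\mu)$. For all $n,m\ge1$,
\begin{equation}\label{eq:new}
\E|\Delta|\le\frac{\log(4/\nu)}{\sqrt n}+\frac1{\sqrt{\nu m}}+\Psi(n)+6\log\Big(2+\frac\mu\alpha\Big)\Psi(\nu m).
\end{equation}
More precisely, there are centered functions $u\in L^2(p)$ and $v\in L^2(q)$, not depending on $n,m$, with $\|u\|_{L^2(p)}\le\log(4/\nu)$ and $\|v\|_{L^2(q)}\le\nu^{-1/2}$, such that
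\begin{equation}\label{eq:dec}
\Delta=L+R,\qquad L=\frac1n\sum_{i=1}^nu(x_i)+\frac1m\sum_{j=1}^mv(y_j),\qquad R\ge0\ \text{ a.s.},
\end{equation}
and $\E R=\E\Delta$ is at most the sum of the last two terms of \eqref{eq:new}.
\end{proposition}

Since $\Psi(t)\le c/t$, the bound \eqref{eq:new} is smaller than \eqref{eq:old} for all $n\ge2$. Its leading terms contain neither $\log n$ nor $c$, and the factor $1/(\alpha\mu)$ has become $\max(\alpha,\mu)^{-1/2}$. The full proof is in Appendix~\ref{app:upper}.

\begin{proof}[Sketch of proof]
The divergence is jointly convex. We take for $L$ its linearization, so that $R\ge0$ and only the bias $\E R$ remains. The bias due to $\hat p$ is handled by Jensen's inequality, and the bias due to $\hat q$ by an operator upper bound on the mean of a random resolvent. This gives $\Psi(n)+\Psi(\alpha m)$. To pass from $\alpha$ to $\nu$, we write the divergence as a mixture over $\gamma$ of the quantities $\Tr(\Sigma_p-\gamma\Sigma_q)_+$, and observe that their bias is nonincreasing for $\gamma\ge1/\mu$.
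\end{proof}

\begin{remark}
For the Gaussian kernel, $\ell_\beta(x)\ge(\beta+\int k(x,x')^2dp(x'))^{-1}\to1/\beta$ as $\|x\|\to\infty$. Hence $c=\infty$ for every $p$. If $p$ is Gaussian, the eigenvalues of $\Sigma_p$ are products of geometric sequences \cite[Section 4.3]{rw}, so $\Tr\Sigma_p^{1/2}<\infty$. By \eqref{eq:psi} the error is then $O(N^{-1/2})$, uniformly over all $q$.
\end{remark}

\paragraph{Optimality.} None of the four terms can be improved under the assumptions of \eqref{eq:old}.

\begin{proposition}\label{prop:lower}
Let $\alpha\in(0,\frac12]$, $\mu\in[0,\frac12]$, $\nu=\max(\alpha,\mu)$ and $8\le c_0\le n\wedge\nu m$. Taking the supremum over all kernels and all $p,q$ such that $\mu p\le q$ and $c\le c_0$, we have, with universal constants,
\[
\sup\E|\Delta|\asymp\frac{\log(1/\nu)}{\sqrt n}+\frac1{\sqrt{\nu m}}+\frac{c_0}n+\frac{c_0\log(2+\mu/\alpha)}{\nu m}.
\]
\end{proposition}

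In particular, for a bounded density ratio, the cost of letting $\alpha\to0$ is exactly logarithmic and affects only the term in $1/m$. See Appendix~\ref{app:lower} for the proof.

\begin{proof}[Sketch of proof]
Two orthogonal features give the first two terms. For the others, we perturb a common feature in many orthogonal directions, with a total mass small enough to keep $c\le c_0$. A sample then misses a constant fraction of these directions.
\end{proof}

\paragraph{Concentration.} Unlike the bias, the fluctuations admit a bound free of $k$, $p$ and $q$.

\begin{proposition}\label{prop:conc}
Let $V=\frac{\log^2(6/\alpha)}n+\frac1{\alpha m}$ and $b=\max\big(\frac{\log(en/\alpha)}n,\frac1{\alpha m}\big)$. For all $p,q$ and $t>0$,
\[
\Var\Delta\le V,\qquad\mathbb P(|\Delta-\E\Delta|>t)\le2\exp\Big(-\frac{t^2}{2(V+bt/3)}\Big).
\]
\end{proposition}

The proof, in Appendix~\ref{app:conc}, bounds deterministically the sum of the squared effects of deleting one point.

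\paragraph{Skewness.} Balancing \eqref{eq:old} against the skewness bound \cite[Proposition 3]{ckb} estimates the original $\KKL$ at rate $N^{-1/4}$, up to a logarithm. Proposition~\ref{prop:upper} gives the rate $N^{-1/2}$, with a choice of $\alpha$ that needs no tuning.

\begin{corollary}
If $\mu\Sigma_p\preceq\Sigma_q$ with $\mu>0$, and $m\ge\max(2,1/\mu)$, then
\[
\E|\KKL_{1/m}(\hat p\|\hat q)-\KKL(p\|q)|\le\frac{\log(4/\mu)}{\sqrt n}+\frac1{\sqrt{\mu m}}+\frac cn+\frac{1+6c\log(2+\mu m)}{\mu m}.
\]
\end{corollary}

\begin{proof}
Convexity gives $\KKL_\alpha\le\KKL$. Since $\alpha\Sigma_p+(1-\alpha)\Sigma_q\preceq(1+\alpha/\mu)\Sigma_q$, operator monotonicity of the logarithm gives $\KKL_\alpha\ge\KKL-\alpha/\mu$. Apply \eqref{eq:new} with $\alpha=1/m$.
\end{proof}

\section{Exact rate for a given pair and asymptotic normality}\label{sec:pair}

A worst-case result does not say what happens for the kernel and distributions at hand. When the density ratio is bounded on both sides, the answer is given by $\Phi_p$. Nothing is assumed on $c$ or on the spectrum.

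\begin{proposition}\label{prop:pair}
Let $\alpha\in(0,1)$, assume $\mu p\le q\le p/\mu$ for some $\mu\in(0,1]$, and let $N=n\wedge m$.
\begin{enumerate}
\item[(i)] For all $n,m$, we have $\E\Delta+1/N\asymp\Phi_p(N)$, with constants depending only on $\alpha$ and $\mu$.
\item[(ii)] If $\Sigma_p\ne\Sigma_q$, then for all $n,m$, with constants depending only on $\alpha$, $\mu$ and $\KKL_\alpha(p\|q)$,
\[
\E|\Delta|\asymp N^{-1/2}+\Phi_p(N)\qquad\text{and}\qquad\sigma_{n,m}^2:=\Var L\asymp1/N .
\]
\item[(iii)] If $\Sigma_p\ne\Sigma_q$, then along any sequence of sample sizes with $N\to\infty$, $\Delta/\sigma_{n,m}$ converges in law to $\mathcal N(0,1)$ if and only if $\sqrt N\,\Phi_p(N)\to0$.
\end{enumerate}
\end{proposition}

If $\Sigma_p=\Sigma_q$ then $\Delta\ge0$, and (i) describes $\E|\Delta|$ itself. Appendix~\ref{app:pair} contains the proof.

\begin{proof}[Sketch of proof]
The bias is comparable to that of a Jensen-Shannon divergence, which splits into one contribution per sample. Each contribution is comparable to the mean of a quadratic form in a sum of independent vectors, normalized by a sum of independent positive operators. We show that, within a factor $2$, this mean can be computed one observation at a time.
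\end{proof}

\paragraph{Sobolev kernels.} Let $k(x,y)=\sum_{\omega\in\mathbb Z^d}\hat k(\omega)\cos(2\pi\omega^\top(x-y))$ with $\hat k$ even and $\hat k(\omega)\asymp(1+\|\omega\|)^{-sd}$, $s>1$, so that $\lambda_j\asymp j^{-s}$. Let $p\ne q$ have densities on $[0,1]^d$ that are bounded above and below. For the uniform law, $\ell_\beta=\sum_\omega\hat k(\omega)/(\hat k(\omega)+\beta)$. By operator comparison, $\ell_\beta(x)\asymp\min(\beta^{-1/s},\beta^{-1})$ for $p$ as well. Integrating gives
\[
\Phi_p(t)\asymp t^{1-s}\ \ (s<2),\qquad\Phi_p(t)\asymp t^{-1}\log t\ \ (s=2),\qquad\Phi_p(t)\asymp t^{-1}\ \ (s>2)
\]
for $t\ge2$. Thus $\E|\Delta|\asymp N^{-\min(1/2,\,s-1)}$, and the central limit theorem holds exactly when $s>3/2$. The bound \eqref{eq:old} is finite only for $s>2$.

\paragraph{Eigenvalues do not determine the rate.} Suppose instead that $p$ has atoms of mass $p_j\asymp j^{-s}$ with orthonormal features. The eigenvalues decay as before, but $\Phi_p(t)=\sum_jp_j/(1+tp_j)\asymp t^{1/s-1}$. The central limit theorem now holds exactly when $s>2$.

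\section{Related work}\label{sec:related}

\paragraph{Estimation of kernel entropies and divergences.} The bound \eqref{eq:old} extends the entropy bound of \cite[Proposition 7]{bach}, which also underlies the guarantee for the representation Jensen-Shannon divergence in \cite{rjsd}. All three require $c<\infty$ and give the rate $\log n/\sqrt n$. For the kernel entropy, convergence is also studied in \cite{of}, and concentration around the mean in \cite{fjo}. Sreekumar and Berta \cite{sb} derive limit laws for quantum divergences from limit laws for the estimated states. The recent kernel estimators of \cite{bach26,rsg} target classical $f$-divergences. For the classical KL divergence on a finite alphabet with bounded ratio, Bu et al.\ \cite{bu} obtain a four-term rate of a similar shape to ours, with the alphabet size in the role of $c$. They also show that polynomial approximation can reduce the bias of a plug-in estimator.

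\paragraph{Operator techniques.} The functional behind $\KKL_\alpha$ is, up to normalization, Audenaert's quantum skew divergence \cite{aud}. We use Frenkel's integral formula \cite{frenkel,jencova}, which Hirche and Tomamichel \cite{ht} already applied to skew divergences, and a resolvent representation in the style of Lesniewski and Ruskai \cite{lr}. Lemma~\ref{lem:inv} is an operator counterpart of a trace bound of Mourtada and Rosasco \cite{mr}, who also avoid matrix concentration by means of the Sherman-Morrison formula. Applying operator Jensen conditionally on one observation is familiar from convex-split and covering arguments \cite{adj}. Lemma~\ref{lem:log} is a variant of known bounds on the relative entropy variance \cite{df}. The convexity of the Hessian of the entropy in its base point, used in Appendix~\ref{app:pair}, is also the basis of \cite{ct}.

\section{Conclusion}

We have found the worst-case error of the empirical regularized $\KKL$ in all of its parameters, and its exact order for each pair with comparable densities. Two limitations should be noted. Our lower bounds concern the statistic $\KKL_\alpha(\hat p\|\hat q)$, and do not exclude other estimators with a smaller bias. Moreover, Proposition~\ref{prop:pair} needs a two-sided bound on the density ratio, and we do not have a matching formula for arbitrary pairs.

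\appendix
\section{Additional background}

We write $A=\Sigma_p$, $B=\Sigma_q$, $\hat A=\Sigma_{\hat p}$, $\hat B=\Sigma_{\hat q}$, $\Gamma=\alpha A+(1-\alpha)B$, $\theta=(1-\alpha)/\alpha$ and $h(M)=\Tr M\log M$.

\subsection{Matrix facts}

Logarithms and inverses of singular matrices are taken on their range. Note that $\varphi(x)$ is orthogonal to $\ker\Sigma_p$ for $p$-almost every $x$. We use that the logarithm is operator monotone and concave, and that the inverse is operator decreasing and convex. For $M\succ0$, the Sherman-Morrison formula reads
\begin{equation}\label{eq:sm}
(M+zz^*)^{-1}=M^{-1}-\frac{M^{-1}zz^*M^{-1}}{1+\ps{z,M^{-1}z}}.
\end{equation}
In particular $\ps{\varphi,(A+\varphi\varphi^*/t+\beta)^{-1}\varphi}=t\ell_\beta/(t+\ell_\beta)$. The derivative of the logarithm at $M$ is the self-adjoint, order-preserving map
\[
\cT_M(X)=\int_0^\infty(M+\beta)^{-1}X(M+\beta)^{-1}d\beta,
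\]
and $\cT_M(M)$ is the projection onto the range of $M$. Hence
\begin{equation}\label{eq:T}
0\preceq X\preceq\kappa M\quad\Longrightarrow\quad0\preceq\cT_M(X)\preceq\kappa I\quad\text{and}\quad\Tr M\cT_M(X)=\Tr X .
\end{equation}

\subsection{An integral representation}

Frenkel's formula \cite{frenkel}, extended to positive trace-class operators in \cite[Theorem 1]{jencova}, states after a change of variables that
\[
\Tr X(\log X-\log M)=\Tr(X-M)+\int_0^1\Tr(rM-X)_+\frac{dr}r+\int_1^\infty\Tr(X-rM)_+\frac{dr}r .
\]
For $X,Y\succeq0$ and $\theta,\gamma>0$, define $J_\theta(X,Y)=\Tr X(\log(X+\theta Y)-\log X)$ and
\[
\cE_\gamma(X,Y)=\gamma\Tr Y-\Tr(\gamma Y-X)_+=\min_{0\preceq P\preceq I}\big[\Tr XP+\gamma\Tr Y(I-P)\big].
\]
Take $M=X+\theta Y$, so that the last integral in Frenkel's formula vanishes, and substitute $r=\gamma/(\theta+\gamma)$. This gives
\begin{equation}\label{eq:rep}
J_\theta(X,Y)=\int_0^\infty w_\theta(\gamma)\,\cE_\gamma(X,Y)\,d\gamma,\qquad w_\theta(\gamma)=\frac{\theta^2}{\gamma(\theta+\gamma)^2},
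\end{equation}
where we used $\int_0^\infty\gamma w_\theta(\gamma)d\gamma=\theta$. The function $\cE_\gamma$ is jointly concave in $(X,Y)$, nondecreasing in $X$, $Y$ and $\gamma$, and continuous in trace norm. Also $0\le\cE_\gamma\le\min(\Tr X,\gamma\Tr Y)$. So $J_\theta$ is concave, nondecreasing, continuous, and bounded on bounded sets. Finally, $\KKL_\alpha(p\|q)=F(A,B)$ for the jointly convex function
\[
F(X,Y)=\Tr X\big(\log X-\log(\alpha X+(1-\alpha)Y)\big)=\log(1/\alpha)\Tr X-J_\theta(X,Y).
\]

\subsection{Reduction to finite dimension}\label{app:red}

Let $\Pi_r\uparrow I$ be finite-rank orthogonal projections. Replace $\varphi$ by $\Pi_r\varphi$, which has norm at most $1$. This preserves the relation $\mu A\preceq B$, and all covariance operators converge in trace norm as $r\to\infty$. The corresponding errors $\Delta_r$, defined through $F$, therefore converge to $\Delta$ pointwise and boundedly. The new leverage score is
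\[
\sup_{z\in\Pi_r\cH}\ 2\ps{z,\varphi(x)}-\ps{z,(A+\beta)z},
\]
which increases to $\ell_\beta(x)$. Hence the new functions $\Psi$ and $\Phi_p$ increase to the original ones.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Until the last step, $\cH$ is finite-dimensional and $\|\varphi\|\le1$.

\subsubsection{Intermediate result 1: Mean of a random resolvent}

\begin{lemma}\label{lem:inv}
Let $\Lambda\succ0$, and let $z_1,\dots,z_m$ be independent vectors with $\ps{z_j,\Lambda^{-1}z_j}\le\varepsilon$. Then
\[
\E\Big(\Lambda+\sum_jz_jz_j^*\Big)^{-1}\preceq\Big(\Lambda+\frac1{1+\varepsilon}\sum_j\E z_jz_j^*\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $W_j=\E z_jz_j^*/(1+\varepsilon)$. For a fixed $M\succeq\Lambda$, \eqref{eq:sm} gives
\[
\E(M+z_jz_j^*)^{-1}\preceq M^{-1}-M^{-1}W_jM^{-1}\preceq(M+W_j)^{-1}.
\]
The second inequality is $I-X\preceq(I+X)^{-1}$ for $X=M^{-1/2}W_jM^{-1/2}$. Conditioning on the other vectors, we may thus replace the $z_jz_j^*$ by the $W_j$ one after another.
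\end{proof}

\subsubsection{Intermediate result 2: Changing the regularization}

\begin{lemma}\label{lem:transfer}
Assume $\mu A\preceq B$ with $\mu>0$. Let $(A',B')$ be random positive matrices with mean $(A,B)$, and let $\delta(\gamma)=\cE_\gamma(A,B)-\E\,\cE_\gamma(A',B')$. Then $\delta\ge0$. If $w,\tilde w>0$ are integrable on $[1/\mu,\infty)$ and $\tilde w/w$ is nondecreasing on $(0,\infty)$, then
\[
\int_0^\infty\tilde w\,\delta\le\rho\int_0^\infty w\,\delta,\qquad\text{where }\rho=\int_{1/\mu}^\infty\tilde w\Big/\int_{1/\mu}^\infty w .
\]
\end{lemma}

\begin{proof}
Concavity gives $\delta\ge0$. On $(0,1/\mu)$ we have $\tilde w/w\le\rho$, since $\rho$ is an average of later values of this ratio. On $[1/\mu,\infty)$ we have $\cE_\gamma(A,B)=\Tr A$, so $\delta$ is nonincreasing there. Chebyshev's association inequality for the measure $w(\gamma)d\gamma$ then yields $\int_{1/\mu}^\infty\tilde w\delta\le\rho\int_{1/\mu}^\infty w\delta$.
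\end{proof}

\subsubsection{Intermediate result 3: Second moment of the log-ratio}

\begin{lemma}\label{lem:log}
If $0\preceq X\preceq\kappa M$ and $a=\Tr X>0$, then $\Tr X(\log X-\log M)^2\le a\log^2(\kappa+\Tr M/a)$.
\end{lemma}

\begin{proof}
Let $(\xi_i,f_i)$ and $(\eta_j,g_j)$ be the eigenpairs of $X$ and $M$ with positive eigenvalues. Let $W$ equal $\log(\xi_i/\eta_j)$ with probability $\xi_i\ps{f_i,g_j}^2/a$. The left-hand side is $a\E W^2$. We have $\E e^{-W}\le\Tr M/a$. Also $\E e^W=\Tr(X^2M^{-1})/a\le\kappa$, because $X^{1/2}M^{-1}X^{1/2}\preceq\kappa I$. As $z\mapsto\cosh\sqrt z$ is convex, $\exp\sqrt{\E W^2}\le2\E\cosh W\le\kappa+\Tr M/a$.
\end{proof}

\subsubsection{Final proof of Proposition~\ref{prop:upper}}

We split the bias as
\[
\E\Delta=\E[J_\theta(A,\hat B)-J_\theta(\hat A,\hat B)]+D_\theta,\qquad D_\theta=J_\theta(A,B)-\E J_\theta(A,\hat B).
\]

\paragraph{Bias due to $\hat p$.} For fixed $Y$, the map
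\[
X\mapsto J_\theta(X,Y)+h(X)=h(X+\theta Y)-\theta\Tr Y\log(X+\theta Y)
\]
is convex. Conditionally on $\hat B$, Jensen's inequality thus bounds the first term by
\[
\E h(\hat A)-h(A)=\int_0^\infty\big[\df(\beta)-\E\Tr\hat A(\hat A+\beta)^{-1}\big]d\beta .
\]
Here we used $z\log z=\int_0^\infty(\frac z{1+\beta}-\frac z{z+\beta})d\beta$. Let $\varphi_1=\varphi(x_1)$. By exchangeability, convexity of the inverse, and $\E[\hat A\mid x_1]\preceq A+\varphi_1\varphi_1^*/n$,
\[
\E\Tr\hat A(\hat A+\beta)^{-1}=\E\ps{\varphi_1,(\hat A+\beta)^{-1}\varphi_1}\ge\int\frac{n\ell_\beta}{n+\ell_\beta}\,dp .
\]
The integrand is therefore at most $\int\frac{\ell_\beta^2}{n+\ell_\beta}dp\le\df(\beta)\frac{C(\beta)}{n+C(\beta)}$, and the first term is at most $\Psi(n)$.

\paragraph{Bias due to $\hat q$.} Let $G=(A+\theta B+\beta)^{-1}$ and $\tilde G=(A+\theta\hat B+\beta)^{-1}$, so that $D_\theta=\int_0^\infty\Tr A(\E\tilde G-G)d\beta$. Apply Lemma~\ref{lem:inv} with $\Lambda=A+\beta$, $z_j=\sqrt{\theta/m}\,\varphi(y_j)$ and $\varepsilon=\theta C(\beta)/m$. It gives $\E\tilde G\preceq(1+\varepsilon)G$, whence
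\[
\E\tilde G-G\preceq\frac\varepsilon{1+\varepsilon}\E\tilde G\preceq\frac\varepsilon{1+\varepsilon}(A+\beta)^{-1}.
\]
So $D_\theta\le\Psi(m/\theta)$, and this holds for every $\theta>0$.

If $\theta\le1/\nu$, we get $D_\theta\le\Psi(\nu m)$. Otherwise, since $\theta<1/\alpha$, we have $\nu=\mu$ and $\theta>1/\mu$. Then $w_\theta/w_{1/\mu}$ is nondecreasing, and
\[
\int_{1/\mu}^\infty w_\theta=\log(1+\mu\theta)-\frac{\mu\theta}{1+\mu\theta},\qquad\int_{1/\mu}^\infty w_{1/\mu}=\log2-\frac12>\frac16 .
\]
By \eqref{eq:rep} and Lemma~\ref{lem:transfer} with $(A',B')=(A,\hat B)$, we get $D_\theta\le6\log(1+\mu\theta)D_{1/\mu}$, and $D_{1/\mu}\le\Psi(\mu m)$. In both cases $D_\theta\le6\log(2+\mu/\alpha)\Psi(\nu m)$.

\paragraph{Linear term.} Let $T=\cT_\Gamma(A)$. Since $\nu A\preceq(\alpha+(1-\alpha)\mu)A\preceq\Gamma$, \eqref{eq:T} gives $0\preceq T\preceq I/\nu$ and $\Tr\Gamma T\le1$. In directions supported on the ranges of $A$ and $B$, the function $F$ is differentiable at $(A,B)$, with partial gradients $\log A-\log\Gamma+I-\alpha T$ and $-(1-\alpha)T$. Let $u$ and $v$ be the functions
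\[
x\mapsto\ps{\varphi(x),(\log A-\log\Gamma+I-\alpha T)\varphi(x)},\qquad y\mapsto-(1-\alpha)\ps{\varphi(y),T\varphi(y)},
\]
centered under $p$ and $q$ respectively. Convexity of $F$ gives $\Delta\ge L$ almost surely.

The function $\ps{\varphi,(I-\alpha T)\varphi}$ has values in $[0,1]$, so its standard deviation is at most $\frac12$. For symmetric $H$ we have $\int\ps{\varphi,H\varphi}^2dp\le\Tr AH^2$. With Lemma~\ref{lem:log}, we obtain
\[
\|u\|_{L^2(p)}\le\log\Big(\frac1\nu+\frac{\Tr\Gamma}{\Tr A}\Big)+\frac12,\qquad\|v\|_{L^2(q)}^2\le\frac{1-\alpha}\nu\Tr BT\le\frac{\Tr\Gamma T}\nu\le\frac1\nu .
\]

\paragraph{Passing to the limit.} For general $\cH$, apply the above to $\Pi_r\varphi$ as in Appendix~\ref{app:red}. The resulting functions $u_r,v_r$ are bounded in $L^2(p)$ and $L^2(q)$. Along a subsequence they converge weakly to centered functions $u,v$. These satisfy $\|v\|_{L^2(q)}^2\le1/\nu$ and $\|u\|_{L^2(p)}\le\log(1+1/\nu)+\frac12\le\log(4/\nu)$. For each $n,m$, the nonnegative variables $\Delta_r-L_r$ converge weakly in $L^2$ to $R=\Delta-L$. So $R\ge0$, and $\E R=\lim\E\Delta_r$ obeys the stated bound. Finally $\E|\Delta|\le\E|L|+\E R$ gives \eqref{eq:new}.\qed

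\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The upper bound follows from \eqref{eq:new} and \eqref{eq:psi}. For the lower bound it suffices to obtain each of the four terms in some example. From \eqref{eq:dec}, $\E|L|\le\E|\Delta|+\E R\le2\E|\Delta|$. By Jensen's inequality,
\begin{equation}\label{eq:low}
2\,\E|\Delta|\ge\max\Big(\E\Big|\frac1n\sum_iu(x_i)\Big|,\ \E\Big|\frac1m\sum_jv(y_j)\Big|\Big).
\end{equation}
Our examples use finitely many unit feature vectors, realized on $\R^d$ by a piecewise constant $\varphi$. We describe $p$ and $q$ by the laws of the features.

\paragraph{First two terms.} Take two orthonormal features, $p=(\frac12,\frac12)$ and $q=(\frac\nu2,1-\frac\nu2)$. Then $c=2$ and $\mu p\le q$. Here $F=\sum_iq_if(r_i)$, with $r_i=p_i/q_i$ and $f(r)=r\log\frac r{\alpha r+1-\alpha}$, and one computes $f''=w_\theta$. Up to centering, $u_i=f'(r_i)$ and $v_i=f(r_i)-r_if'(r_i)$. We have $r_2<1$ and $r_1=1/\nu$. On $[1,1/\nu]$ we have $r/\theta\le2$, so $w_\theta(r)\ge1/(9r)$. Hence
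\[
u_1-u_2=\int_{r_2}^{r_1}w_\theta(r)dr\ge\frac{\log(1/\nu)}9,\qquad v_2-v_1=\int_{r_2}^{r_1}rw_\theta(r)dr\ge\frac1{18\nu}.
\]
A centered binomial variable $\xi$ with variance $\sigma^2\ge1$ has $\E\xi^4\le4\sigma^4$, so $\E|\xi|\ge\sigma/2$ by H\"older's inequality. The counts of the first feature in the two samples have variances $n/4\ge1$ and at least $3\nu m/8\ge1$. So \eqref{eq:low} gives $\E|\Delta|\gtrsim\log(1/\nu)/\sqrt n+1/\sqrt{\nu m}$.

\paragraph{A family of examples.} Let $K\ge2c_0$ be an integer, let $\tau=c_0/(4K)\le\frac18$, and let $e_0,\dots,e_K$ be orthonormal. The features are $e_0$ and the $2K$ vectors $\sqrt{1-\tau}\,e_0\pm\sqrt\tau\,e_l$, $1\le l\le K$. Let $p$ be uniform on these $2K$ vectors. Then $A=\diag(a_l)$, with $a_0=1-\tau$ and $a_l=\tau/K$ for $l\ge1$. Therefore
\[
C(\beta)\le\frac1{1-\tau+\beta}+\frac\tau{\tau/K+\beta},\qquad c\le\frac2{1-\tau}+2\tau K\le c_0 .
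\]
Replacing both arguments of $F$ by their diagonals does not increase $F$. Indeed, this operation is an average of conjugations by diagonal sign matrices, and $F$ is convex and invariant under such conjugations.

\paragraph{Third term.} Take $K=2n$ and $q=p$. Let $(\hat a_l)$ be the diagonal of $\hat A$, and let $\hat g_l=\alpha\hat a_l+(1-\alpha)a_l$. Then
\[
\E\Delta\ge\E F(\hat A,A)\ge\E\sum_l\big[\hat a_l\log(\hat a_l/\hat g_l)-\hat a_l+\hat g_l\big].
\]
All summands are nonnegative. At least $K/2$ indices have $\hat a_l=0$, and each contributes $(1-\alpha)\tau/K$. So $\E\Delta\ge\tau/4=c_0/(32n)$.

\paragraph{Fourth term.} Take $K=\lceil2\nu m\rceil$ and $q=\nu p+(1-\nu)\delta_{e_0}$. Then $\mu p\le q$ and $B$ is diagonal. The variables $W_l=(\alpha A+(1-\alpha)\hat B)_{ll}/\Gamma_{ll}$ have mean $1$, so
\[
\E\Delta\ge\E F(A,\hat B)-F(A,B)\ge\sum_la_l\,\E[W_l-1-\log W_l].
\]
The brackets are nonnegative. For $l\ge1$, with probability at least $1-m\nu/K\ge\frac12$, no $\varphi(y_j)$ has a component along $e_l$. In that case $W_l=1/(1+z)$, with $z=\theta\nu\ge\nu/(2\alpha)\ge\frac12$. For $z\ge\frac12$ we have $\log(1+z)-\frac z{1+z}\gtrsim\log(2+2z)$. Hence $\E\Delta\gtrsim\tau\log(2+\mu/\alpha)$, and $\tau\ge c_0/(12\nu m)$.\qed

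\subsection{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

We use the following result of Maurer \cite{maurer}; see \cite[Theorems 6.7 and 6.9]{blm}. Let $Z$ be a function of independent variables, and let $Z_l$ be its infimum over the $l$-th one. If $\sum_l(Z-Z_l)^2\le V$ and $Z-Z_l\le b$ for all $l$, then each tail of $Z-\E Z$ at level $t$ is at most $\exp(-t^2/(2V+2bt/3))$. The Efron-Stein inequality also gives $\Var Z\le V$.

Take $Z=J_\theta(\hat A,\hat B)$, which equals $-\Delta$ up to a constant. Since $J_\theta$ is nondecreasing, $Z-Z_l$ is at most the decrease of $Z$ when the $l$-th rank-one term is deleted from $\hat A$ or $\hat B$. We bound these decreases, working in the span of the sampled features. Let $M=\hat A+\theta\hat B$, which has trace $1/\alpha$.

\paragraph{Deleting $y_j$.} Let $\varphi=\varphi(y_j)$, $M_j=M-\frac\theta m\varphi\varphi^*\succeq\hat A$, $G=(M+\beta)^{-1}$ and $G_j=(M_j+\beta)^{-1}$. By the resolvent identity and the Cauchy-Schwarz inequality, the decrease is
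\[
\int_0^\infty\Tr\hat A(G_j-G)d\beta=\frac\theta m\int_0^\infty\ps{G\varphi,\hat AG_j\varphi}d\beta\le\frac\theta m\ps{\varphi,\cT_M(\hat A)\varphi}^{1/2}\ps{\varphi,\cT_{M_j}(\hat A)\varphi}^{1/2}.
\]
By \eqref{eq:T} both inner products are at most $1$. So each decrease is at most $\theta/m\le1/(\alpha m)$. The sum of their squares is at most $\frac\theta m\Tr\theta\hat B\,\cT_M(\hat A)\le\frac\theta m\Tr M\cT_M(\hat A)=\theta/m$.

\paragraph{Deleting $x_i$.} Let $\varphi=\varphi(x_i)$. For $s\in[0,1)$ let $X_s=\hat A-\frac sn\varphi\varphi^*\succeq(1-s)\hat A$ and $M_s=X_s+\theta\hat B\preceq M$. These have the same ranges as $\hat A$ and $M$. Put $\eta_i=\ps{\varphi,(\log M-\log\hat A)\varphi}$. By \eqref{eq:T} and operator monotonicity,
\[
-\frac d{ds}J_\theta(X_s,\hat B)=\frac1n\ps{\varphi,(\log M_s-\log X_s+\cT_{M_s}(X_s)-I)\varphi}\le\frac{\eta_i-\log(1-s)}n .
\]
Integrating, the decrease lies between $0$ and $(1+\eta_i)/n$. Since $M\preceq I/\alpha$ and $\hat A\succeq\varphi\varphi^*/n$, we have $\eta_i\le\log(n/\alpha)$. By Lemma~\ref{lem:log} with $\kappa=1$,
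\[
\frac1n\sum_i\eta_i^2\le\Tr\hat A(\log M-\log\hat A)^2\le\log^2(1+1/\alpha).
\]
The sum of the squared decreases is thus at most $(1+\log(1+1/\alpha))^2/n\le\log^2(6/\alpha)/n$.\qed

\subsection{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

\subsubsection{Intermediate result 1: Self-normalized quadratic forms}

\begin{lemma}\label{lem:quad}
Let $(g_i,M_i)_{i\le n}$ be bounded i.i.d.\ pairs, each made of a vector and a positive semi-definite matrix. Assume $\E g_1=0$ and $M:=n\E M_1\succ0$. Set $g=\sum_ig_i$, $\hat M=\sum_iM_i$ and $\zeta=n\E\ps{g_1,(M+M_1)^{-1}g_1}$. Then
\[
\zeta/2\le\E\ps{g,(M+\hat M)^{-1}g}\le2\zeta .
\]
\end{lemma}

\begin{proof}
Write $\|z\|_M^2=\ps{z,Mz}$. Let $z_i=(M+M_i)^{-1}g_i$ and $\bar z=\E z_1$, so that $\zeta=n\E\|z_1\|_M^2+n\E\|z_1\|_{M_1}^2$. We use
\begin{equation}\label{eq:var}
\ps{g,(M+\hat M)^{-1}g}=\sup_z\ 2\ps{z,g}-\|z\|_{M+\hat M}^2 .
\end{equation}
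We have $g=M\sum_iz_i+\sum_iM_iz_i$. Maximizing term by term bounds \eqref{eq:var} by $\|\sum_iz_i\|_M^2+\sum_i\|z_i\|_{M_i}^2$, whose mean is at most $\zeta+n^2\|\bar z\|_M^2$. From $\E g_1=0$ we get $M\bar z=-\E M_1z_1$. So, by Cauchy-Schwarz,
\[
\|\bar z\|_M^2=-\E\ps{\bar z,M_1z_1}\le n^{-1/2}\|\bar z\|_M\big(\E\|z_1\|_{M_1}^2\big)^{1/2}.
\]
Thus $n^2\|\bar z\|_M^2\le\zeta$, which proves the upper bound.

For the lower bound let $Z=\sum_i(z_i-\bar z)$, so that $\E\ps{Z,g}=\zeta$. For $i\ne j$ and any $l$, we have $\E\ps{z_i-\bar z,M_l(z_j-\bar z)}=0$, because one of $i,j$ differs from $l$. The same holds with $M$ in place of $M_l$. Hence
\[
\E\|Z\|_{M+\hat M}^2\le n\E\|z_1-\bar z\|_{2M+M_1}^2\le n\Big(2\E\|z_1\|_M^2-2\|\bar z\|_M^2+2\E\|z_1\|_{M_1}^2+\frac2n\|\bar z\|_M^2\Big)\le2\zeta .
\]
Take $z=Z/2$ in \eqref{eq:var}.
\end{proof}

\subsubsection{Intermediate result 2: Reduction to one observation}

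Let $\cH$ be finite-dimensional, with $\|\varphi\|\le1$ and $A\succ0$. Let $\cL_t(M)$ be the map $Z\mapsto tMZ+(1-t)ZM$ on all matrices, equipped with the Hilbert-Schmidt inner product. The Hessian of $h$ at $M\succ0$, in a symmetric direction $U$, is
\begin{equation}\label{eq:Q}
Q_M(U)=\Tr U\cT_M(U)=\int_0^1\ps{U,\cL_t(M)^{-1}U}\,dt .
\end{equation}
The second equality follows, in an eigenbasis of $M$, from $\int_0^\infty\frac{d\beta}{(a+\beta)(a'+\beta)}=\int_0^1\frac{dt}{ta+(1-t)a'}$. It shows that $M\mapsto Q_M(U)$ is convex, nonincreasing, and homogeneous of degree $-1$.

\begin{lemma}\label{lem:chi}
Let $\chi=\E Q_{A+\hat A}(\hat A-A)$. Then $\chi+1/n\asymp\Phi_p(n)+1/n$, with universal constants.
\end{lemma}

\begin{proof}
Let $P_i=\varphi(x_i)\varphi(x_i)^*$. Apply Lemma~\ref{lem:quad} to $g_i=(P_i-A)/n$ and $M_i=\cL_t(P_i/n)$, and integrate over $t$. This gives $\bar\Phi/2\le\chi\le2\bar\Phi$, where $\bar\Phi=\frac1n\E Q_{A+P_1/n}(P_1-A)$. By \eqref{eq:sm} and the first expression in \eqref{eq:Q}, $\Phi_p(n)=\frac1n\E Q_{A+P_1/n}(P_1)$. Moreover $Q_{A+P_1/n}(A)\le Q_A(A)=\Tr A\le1$. The triangle inequality then gives $|\bar\Phi^{1/2}-\Phi_p(n)^{1/2}|\le n^{-1/2}$.
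\end{proof}

\subsubsection{Final proof of Proposition~\ref{prop:pair}}

\paragraph{Proof of (i).} Constants here depend only on $\alpha$ and $\mu$. We first work in finite dimension with $\|\varphi\|\le1$. As $\mu A\preceq B\preceq A/\mu$, we may restrict to the common range and assume $A,B\succ0$. Define
\[
S(X,Y)=h(X+Y)-h(X)-h(Y)=J_1(X,Y)+J_1(Y,X)=\int_0^\infty\frac{\cE_\gamma(X,Y)}{\gamma(1+\gamma)}\,d\gamma .
\]
The last equality uses \eqref{eq:rep} and $\cE_\gamma(Y,X)=\gamma\cE_{1/\gamma}(X,Y)$. The weight in this integral is $(1+\gamma)w_1(\gamma)\ge w_1(\gamma)$, and $w_\theta/w_1$ lies between $1$ and $\theta^2$. So Lemma~\ref{lem:transfer}, with $(A',B')=(\hat A,\hat B)$, $w=w_1$ and $\tilde w=(1+\gamma)w_1$, shows that
\[
\E\Delta\asymp b_S:=S(A,B)-\E S(\hat A,\hat B).
\]

We next separate the two samples. Let $U=\hat A-A$ and $A_s=A+sU$. For fixed $Y\succeq0$, Taylor's formula and $\E U=0$ give
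\[
\psi(Y):=S(A,Y)-\E S(\hat A,Y)=\E\int_0^1(1-s)\big[Q_{A_s}(U)-Q_{A_s+Y}(U)\big]ds .
\]
So $\psi$ is concave and nondecreasing. Let $b_p=\psi(B)$ and $b_q=S(A,B)-\E S(A,\hat B)$. Concavity of $S$ gives $b_S\ge\max(b_p,b_q)$. Concavity of $\psi$ gives $b_S=b_q+\E\psi(\hat B)\le b_q+b_p$. Thus $b_S\asymp b_p+b_q$.

To evaluate $b_p$, note that $\psi(\mu A)\le b_p\le\psi(A/\mu)$. For $a>0$ we have $A_s+aA=(1+a)A_{s/(1+a)}$. Homogeneity and a change of variables yield
\[
\psi(aA)=\E\int_0^1\big[(1-s)-(1-(1+a)s)_+\big]Q_{A_s}(U)\,ds=\E\int_0^1\min(as,1-s)\,Q_{A_s}(U)\,ds .
\]
Since $\min(s,1-s)(A+\hat A)\preceq A_s\preceq A+\hat A$, it follows that $\mu\chi/4\le b_p\le\chi/\mu$. By Lemma~\ref{lem:chi}, and the same argument for $b_q$,
\begin{equation}\label{eq:two}
\E\Delta+1/N\asymp\Phi_p(n)+\Phi_q(m)+1/N,
\end{equation}
where $\Phi_q$ is defined from $q$ and $\Sigma_q$. By Appendix~\ref{app:red}, \eqref{eq:two} holds for general $\cH$.

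Three remarks turn \eqref{eq:two} into (i). First, $q\le p/\mu$ and $(B+\beta)^{-1}\preceq\mu^{-1}(A+\beta/\mu)^{-1}$ give $\Phi_q\le\mu^{-2}\Phi_p$, and symmetrically $\Phi_p\le\mu^{-2}\Phi_q$. Second, \eqref{eq:sm} and a rescaling of $\beta$ give
\[
\Phi_p(t)=\int_0^\infty\!\!\int\ps{\varphi,(tA+\varphi\varphi^*+\beta)^{-1}\varphi}^2dp\,d\beta,
\]
so $\Phi_p$ is nonincreasing. Third, $\ell_\beta\ge1/(1+\beta)$ gives $\Phi_p(t)\ge1/(t+1)$.

\paragraph{Proof of (ii).} Let $D=\KKL_\alpha(p\|q)$, which is positive since $A\ne\Gamma$. In finite dimension $A$ and $B$ have the same range, so convexity gives
\[
0=F(B,B)\ge F(A,B)+\int u\,dq,\qquad0=F(A,A)\ge F(A,B)+\int v\,dp .
\]
Both inequalities pass to the weak limits of Appendix~\ref{app:upper}, because the density ratios are bounded. Hence $\|u\|_{L^1(p)}\ge\mu D$ and $\|v\|_{L^1(q)}\ge\mu D$. With the upper bounds of Proposition~\ref{prop:upper}, this gives $\sigma_{n,m}^2\asymp1/N$. By symmetrization and Khintchine's inequality,
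\[
\E\Big|\sum_iu(x_i)\Big|\gtrsim\E\Big(\sum_iu(x_i)^2\Big)^{1/2}\ge\sqrt n\,\|u\|_{L^1(p)},
\]
and likewise for $v$. So \eqref{eq:low} gives $\E|\Delta|\gtrsim N^{-1/2}$. Also $\E\Delta\le\E|\Delta|\le\sigma_{n,m}+\E\Delta$ by \eqref{eq:dec}. Therefore $\E|\Delta|\asymp N^{-1/2}+\E\Delta$, and (i) concludes.

\paragraph{Proof of (iii).} The central limit theorem, applied to the two independent samples, shows that $L/\sigma_{n,m}$ converges in law to $\mathcal N(0,1)$. If $\sqrt N\Phi_p(N)\to0$, then $\E R/\sigma_{n,m}\to0$ by (i). Since $R\ge0$, $\Delta/\sigma_{n,m}$ has the same limit.

Conversely, suppose that $\Delta/\sigma_{n,m}$ converges in law to $\mathcal N(0,1)$. Its variances are bounded, by Proposition~\ref{prop:conc} and (ii). Together with tightness, this implies that its means are bounded. The sequence is then bounded in $L^2$, hence uniformly integrable, and so $\E\Delta/\sigma_{n,m}\to0$. By (i), $\sqrt N\Phi_p(N)\to0$.\qed

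\end{document}
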